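# CKGConv on Manifolds: Nine Geodesic Convolution Layers Determine Every Smooth Closed Connected Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous Kernel Graph Convolution (CKGConv) has the distinguishing power of the Generalized Distance Weisfeiler-Lehman (GD-WL) test, which is incomplete on graphs. We prove that it is complete on smooth closed connected surfaces. With global support and geodesic distance as the only pseudo-coordinate, nine layers determine the surface, any continuous signal on it, and the evaluation point, up to isometry. No genericity assumption or tangent frame is needed. Consequently, nine-layer networks approximate every continuous invariant on a compact family of such surfaces, and remain accurate on sufficiently fine graph approximations. In every dimension $n\ge2$, four layers and pooling identify an open dense set of metrics among all closed connected manifolds. In every dimension $n\ge4$, we construct non-isometric manifolds that no number of layers distinguishes. We do not resolve the case of all three-manifolds.

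## 1. Introduction

Convolution on images indexes a kernel by the displacement between two pixels. Graphs and curved surfaces have no canonical displacements, and two responses have emerged. One equips the domain with local frames and controls how the output depends on them (Masci et al., 2015; Cohen et al., 2019; de Haan et al., 2021). The other replaces displacements by *pseudo-coordinates* (Monti et al., 2017).

CKGConv (Ma et al., 2024) takes the second route. Its kernel is a learned continuous function of a relative positional encoding, and its support can be the whole graph. Ma et al. prove that it matches GD-WL (Zhang et al., 2023), and they close by proposing pseudo-coordinate convolution for other non-Euclidean spaces.

Matching GD-WL leaves open how much of the input is lost. On graphs, the test has blind spots at every depth. On a surface, the loss appears more serious, since a kernel that depends only on distance cannot tell two directions apart.

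We show that on smooth closed connected surfaces nothing intrinsic is lost. Either the first layers produce local coordinates somewhere, and distances extend them to a global isometry, or the surface has a rotational symmetry. In the second case, later layers recover its profile and the way it is glued.

Our contributions are the following. All concern globally supported kernels of geodesic distance on smooth closed connected manifolds.

- We prove that *nine layers are complete on all surfaces* with continuous signals (Theorem 3.1). This yields *universal approximation* on compact families, and a rigidity theorem for *finite graphs* near an asymmetric surface.
- We prove that *four layers and pooling identify generic manifolds* in every dimension $n\geq 2$ (Theorem 3.4).
- We prove that *completeness fails in every dimension $n\ge4$*, even without signals (Theorem 3.5).

## 2. Related Work

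**Expressiveness of Distance-Based Networks.** GD-WL with shortest-path distance is bounded by 3-WL (Zhang et al., 2023), so it fails on the graphs of Cai et al. (1992). Node-level refinement with distances is also incomplete for point clouds in $\mathbb R^3$ (Pozdnyakov and Ceriotti, 2022; Li et al., 2023). Delle Rose et al. (2023) prove that refinement on $(n-1)$-tuples is complete in $\mathbb R^n$. Their planar case is the closest analogue of Theorem 3.1. It assumes a known flat ambient space, whereas here the metric and the topology are unknown.

**Distance Distributions.** Without a signal, one round of GD-WL records the local distance distributions studied by Mémoli and Needham (2022). They prove rigidity results for spheres under curvature conditions, and for plane curves and metric graphs under regularity conditions on the matching. Chen et al. (2022) develop a measure-valued WL hierarchy and prove universality up to WL equivalence. We use the same kind of hierarchy and approximation argument, and show that on surfaces the equivalence is isometry.

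**Inverse Problems in Geometry.** Labeled distance functions from a boundary or an open set determine a manifold (Kurylev, 1997; Helin et al., 2018). Proposition A.3 adapts this idea to unlabeled data, with an extension across the cut locus in the spirit of Hebda (1987). Our treatment of rotational symmetry draws on isoparametric functions (Wang, 1987) and Laplacian algebras (Mendes and Radeschi, 2020). Wang, Wyman and Xi (2023) prove a spectral counterpart of our constant-color case.

## 3. Methodology

### 3.1 Preliminary: Continuous Kernels on Metric Spaces

An *attributed space* is a compact metric space $(X,d)$ with a Borel probability measure $\mu$ of full support and a continuous signal $f:X\to\mathbb R^m$. We use two kinds.

- A *graph* is finite, connected and positively weighted, with shortest-path distance and uniform measure.
- A *manifold* is smooth, closed, connected and Riemannian, of dimension $n\ge2$, with geodesic distance and normalized volume. It need not be orientable. A *surface* has $n=2$.

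An *isomorphism* of attributed manifolds is an isometry that preserves the signal.

An $L$-layer *CKGCN* computes $h^0=F_0\circ f$ and

$$h^{k+1}(x)=F_{k+1}\Big(h^k(x),\ \int_X\psi_{k+1}\big(d(x,y)\big)\odot h^k(y)\,d\mu(y)\Big).\tag{1}$$

The $F_k$ and $\psi_k$ are MLPs of arbitrary width with a continuous non-polynomial activation. On a graph, Eq. (1) is a globally supported depthwise CKGConv with a residual branch and a feed-forward network. A *pooled* CKGCN applies a final MLP to $\int h^L\,d\mu$.

### 3.2 Color Refinement and Discretization

The GD-WL colors are $c_0=f$ and

$$c_{k+1}(x)=\Big(c_k(x),\ \text{law of }\big(d(x,y),c_k(y)\big)\text{ for }y\sim\mu\Big).$$

Laws carry the weak topology, so every $c_k$ is continuous. Two points have different colors $c_L$ exactly when some $L$-layer CKGCN separates them (Lemma A.1).

We call $X$ and $X'$ *$\delta$-close* if there are a closed relation $R\subset X\times X'$ projecting onto both factors, and a coupling $\pi$ of $\mu$ and $\mu'$, with

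$$\pi(R)\ge1-\delta,\qquad |d(x,y)-d(x',y')|\le\delta,\qquad\|f(x)-f'(x')\|\le\delta$$

for all $(x,x'),(y,y')\in R$. For pointed spaces, $R$ must also relate the base points. Compactness and continuity refer to this Gromov–Hausdorff–Prokhorov topology.

### 3.3 Theory: CKGCN Is Complete on Surfaces

**Theorem 3.1.** *Let $M$ be an attributed surface and $M'$ any attributed manifold. If $p\in M$ and $p'\in M'$ satisfy $c_9(p)=c_9(p')$, then some isomorphism $M\to M'$ maps $p$ to $p'$.*

Appendix A.4 contains the proof.

**Corollary 3.2.** *Let $\mathcal K$ be a compact family of pointed attributed surfaces, let $\mathcal F:\mathcal K\to\mathbb R$ be continuous, and let $\varepsilon>0$. There are a nine-layer CKGCN $h$ and $\delta>0$ such that*

$$|h(X,x)-\mathcal F(M,p)|<\varepsilon$$

*whenever a pointed attributed space $(X,x)$, such as a graph, is $\delta$-close to $(M,p)\in\mathcal K$. The same holds for unpointed families and pooled networks.*

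The next corollary makes no geometric assumption on the second graph.

**Corollary 3.3.** *Let $M$ be an attributed surface with no nontrivial automorphism, and let $\varepsilon>0$. There is $\delta>0$ with the following property. Suppose that a graph $G$ is $\delta$-close to $M$, and that ten rounds of GD-WL do not distinguish $G$ from a graph $G'$. Then every bijection $G\to G'$ that preserves $c_9$ changes every distance by at most $\varepsilon$.*

Both corollaries are proved in Appendix A.1.

### 3.4 Theory: Higher Dimensions

Let $v_j(x)$ be the Taylor coefficient of $r^{2j}$ in $r^{-n}\operatorname{vol}B_r(x)$ at $r=0$.

**Theorem 3.4.** *On every closed connected smooth manifold of dimension $n\ge2$, the metrics with $dv_1\wedge\dots\wedge dv_n\not\equiv0$ form a $C^\infty$-open dense set. Let $M$ carry such a metric and any continuous signal, and let $M'$ be any attributed manifold.*

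1. *If $c_4$ has the same law on $M$ and $M'$, then they are isomorphic.*
2. *If $c_5(p)=c_5(p')$, then some isomorphism maps $p\in M$ to $p'\in M'$.*

**Theorem 3.5.** *For every $n\ge4$ there are non-isometric $n$-manifolds, with zero signals, and a volume-preserving diffeomorphism between them that preserves $c_k$ for every $k$.*

The proofs are in Appendices A.3 and A.5.

## 4. Relationship with Previous Work

### 4.1 Beyond Local Message Passing

Global support cannot be replaced by a fixed radius $r$ in Theorem 3.1. Take two non-isometric flat tori with zero signals, equal area, and injectivity radii greater than $r$. Kernels supported in $[0,r]$ produce the same constant features on both, at every depth.

### 4.2 Directional Convolutions

Gauge equivariant networks, and the gradient features of DiffusionNet (Sharp et al., 2022), were designed to go beyond radial filters. By Corollary 3.2, directional filters are unnecessary for approximating continuous intrinsic scalar targets on compact families of surfaces, provided that the kernels are global. They may still be more efficient. They can also use an orientation, which our inputs do not contain.

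### 4.3 Graph Transformers

A transformer whose attention depends on node features and geodesic distance computes functions of the colors $c_k$. Theorem 3.5 therefore limits these transformers too. It also shows that local distance distributions do not determine a manifold of dimension at least four, even when a volume-preserving diffeomorphism matches them.

## 5. Limitations

Dimension three is settled here only generically. A full positive answer would imply that a closed three-manifold is homogeneous whenever the volumes of its balls do not depend on their centers.

We give no bounds on the width or on $\delta$, and do not claim that nine is optimal. The exact theorems exclude boundaries and cone points, and the statements for graphs are approximate. We do not analyze random-walk pseudo-coordinates or training.

## 6. Conclusion

Geodesic distance alone makes global continuous kernel convolution complete on smooth closed connected surfaces, at a depth independent of genus, metric and signal. Completeness persists for generic metrics in higher dimensions, and fails for some metrics in every dimension from four onward.

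## A. Theory and Proof

### A.1 Networks and Colors

**Lemma A.1.** *The output of an $L$-layer CKGCN depends only on $c_L$. It is uniformly continuous on pointed spaces of bounded diameter and signal. On a compact family of pointed spaces, these outputs are dense among the continuous functions that depend only on $c_L$.*

*Proof.* First allow arbitrary continuous $F_k$ and $\psi_k$. Dependence on $c_L$ follows by induction. So does uniform continuity: write both integrals in Eq. (1) against the coupling $\pi$, and compare the integrands on $R$.

Networks can run in parallel, so the scalar $L$-layer outputs form a unital algebra. Suppose that it separates $c_L$-classes. By Stone–Weierstrass, on $X\sqcup X'$ it is dense in the continuous functions of $c_L$. The integrals of the products $\psi(d(x,y))h^L(y)$ then determine the law of $(d(x,y),c_L(y))$. Hence $L+1$ layers separate $c_{L+1}$-classes. The case $L=0$ is immediate, so Stone–Weierstrass gives density for every $L$.

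Finally, MLPs approximate continuous maps uniformly on compact sets (Leshno et al., 1993). We can therefore replace the $F_k$ and $\psi_k$ by MLPs. ∎

*Proof of Corollary 3.2.* By Theorem 3.1, $\mathcal F$ depends only on $c_9$, so Lemma A.1 applies. If all pooled outputs agree on two surfaces, then their laws of $c_9$ agree. The surfaces then share a color and are isomorphic. Stone–Weierstrass gives the unpointed statement. ∎

*Proof of Corollary 3.3.* By Theorem 3.1, $c_9$ is injective on $M$. Take an $\varepsilon/8$-net $x_1,\dots,x_N$, and approximate $x\mapsto(d(x,x_i))_i$ closely by a nine-layer network $h$. For small $\delta$, all $x,y\in G$ satisfy

$$\big|\,\|h(x)-h(y)\|_\infty-d(x,y)\big|\le\varepsilon/2 .$$

Since the colors $c_{10}$ agree, every pair in $G'$ has the same distance and the same two colors $c_9$ as some pair in $G$. The inequality therefore holds on $G'$ too. A bijection that preserves $c_9$ preserves $h$, and the claim follows. ∎

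### A.2 Colors on Manifolds

Fix attributed manifolds $M,M'$ and put $Z=M\sqcup M'$. Write $x\sim_kx'$ if $c_k(x)=c_k(x')$. Let $A_k$ be the continuous functions on $Z$ that depend only on $c_k$, and let $S_k\subset A_k$ be the smooth ones.

**Lemma A.2.**

1. *If $x\sim_{k+1}x'$, then each $y$ in the manifold of $x$ has a* partner *$y'$ in the manifold of $x'$, with $y\sim_ky'$ and $d(x,y)=d(x',y')$.*
2. *The color $c_1(x)$ determines the dimension, the total volume, all $\operatorname{vol}B_r(x)$, and the scalar curvature at $x$.*
3. *If $u,v\in S_k$, then $\Delta u$ and $\langle\nabla u,\nabla v\rangle$ lie in $S_{k+1}$.*
4. *Each $u\in A_k$ is a uniform limit of functions in $S_{k+1}$, with local $C^1$ convergence on any open set where $u$ is smooth.*

*Proof.* Equal laws have equal supports, which gives (1). Part (2) follows from the expansion (Gray, 1973)

$$\mu(B_r(x))=\frac{\omega_nr^n}{\operatorname{vol}M}\Big(1-\frac{\operatorname{scal}(x)}{6(n+2)}r^2+O(r^4)\Big),$$

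where $\omega_n$ is the volume of the Euclidean unit ball.

For (3), the average of $u$ over $B_r(x)$ is $u(x)+r^2\Delta u(x)/(2n+4)+o(r^2)$. Also, $2\langle\nabla u,\nabla v\rangle=\Delta(uv)-u\Delta v-v\Delta u$.

For (4), average $u$ with weights $\chi(d(x,y)^2/r^2)$, where $\chi$ is a smooth bump function, and let $r\to0$. ∎

We often use *non-branching*: two unit-speed geodesics of equal length that arrive at a point with the same velocity have the same origin. In particular, the bisector $\{y:d(x,y)=d(o,y)\}$ of distinct points $x,o$ is a smooth hypersurface away from their cut loci. It is therefore nowhere dense.

### A.3 Local Coordinates Determine the Manifold

We use one fact about cut loci (Hebda, 1987; Itoh and Tanaka, 1998). Outside a set of zero $(n-1)$-dimensional Hausdorff measure $\mathcal H^{n-1}$, each point of $\operatorname{Cut}(x)$ is joined to $x$ by exactly two minimizing geodesics, and is conjugate to $x$ along neither.

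**Proposition A.3.** *Let $\dim M=n$, and suppose that $u_1,\dots,u_n\in S_k$ have independent differentials at $x\in M$.*

1. *If $x\sim_{k+3}x'\in M'$, then some isomorphism maps $x$ to $x'$.*
2. *If $p\in M$, $p'\in M'$ and $p\sim_{k+4}p'$, then some isomorphism maps $p$ to $p'$.*

*Proof.* **A local isometry.** Put $u=(u_1,\dots,u_n)$. The Gram matrix of the gradients depends only on $c_{k+1}$. Hence $u$ is a chart at every point of the $c_{k+1}$-class of $x$, and this compact class is finite. Let $x=x_1,\dots,x_N$ be its points in $M$. For $z$ near $x$, compactness shows that the class of $z$ in $M$ consists of $z$ and possibly points near $x_2,\dots,x_N$.

Let $\varphi$ be the diffeomorphism between neighborhoods of $x$ and $x'$ with $u\circ\varphi=u$. The partner of a point $z$ near $x$ must be $\varphi(z)$, so $z\sim_{k+1}\varphi(z)$. The Gram matrices agree, and so $\varphi$ is an isometry.

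**Distant points.** Let $\mathcal B$ be the union of the bisectors of $x$ and $x_i$, for $i\ge2$. Take $y\notin\mathcal B$ and a partner $y'\sim_{k+2}y$. We claim that

$$d(y,z)=d(y',\varphi z)\quad\text{for all }z\text{ near }x,\tag{2}$$

on a neighborhood that is locally uniform in $y$.

Indeed, Lemma A.2(1) gives $z_1\sim_{k+1}\varphi z$ with $d(y,z_1)=d(y',\varphi z)$. This distance is within $d(x,z)$ of $d(y,x)$. Since $y\notin\mathcal B$, the point $z_1$ is not near any $x_i$ with $i\ge2$. Thus $z_1=z$.

Let $\xi\in T_zM$ define a minimizing geodesic from $z$ to $y$. Applying Eq. (2) along its initial segment gives

$$y'=\exp_{\varphi z}(d\varphi\,\xi).\tag{3}$$

So $y'=:\Phi(y)$ is unique. Choosing $z\notin\operatorname{Cut}(y)$ shows that $\Phi$ is smooth near $y$.

Now differentiate Eq. (2) in $y$, for $z\neq y$ with $z\notin\operatorname{Cut}(y)$ and $\varphi z\notin\operatorname{Cut}(y')$. As $z$ varies, we find that $d\Phi^*$ maps an open set of unit covectors to unit covectors. Hence $\Phi$ is a local isometry on $M\setminus\mathcal B$.

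Eq. (3) with $z=x$ extends $\Phi$ smoothly over $M\setminus\operatorname{Cut}(x)$. By density, $\Phi$ is a local isometry outside the closed set $\Sigma=\mathcal B\cap\operatorname{Cut}(x)$.

**Extension across $\Sigma$.** Discard the exceptional null sets of the cut loci of $x_1,\dots,x_N$. Near a remaining point of $\Sigma$, the relevant distance functions are minima of one or two smooth branches. There $\Sigma$ lies in finitely many sets $\{b_1=b_2=b_3\}$, where $b_1,b_2$ are the branches for $x$ and $b_3$ is a branch for some other $x_i$.

By non-branching, the three gradients are distinct unit vectors, and so they are not collinear. Each such set has codimension two. Therefore $\mathcal H^{n-1}(\Sigma)=0$.

In a chart, almost every line in a given direction misses $\Sigma$. Removing $\Sigma$ thus does not change distances, and $\Phi$ extends to a 1-Lipschitz map $M\to M'$. By continuity, it preserves signals and distance from the base point, and it satisfies Eq. (3) at $z=x$. Exchanging $M$ and $M'$ gives a 1-Lipschitz inverse. This proves (1).

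**Arbitrary base points.** For each $z$ near $x$, a partner and part (1) give an isomorphism $\Phi$ with $d(p,z)=d(p',\Phi z)$. There are only finitely many isomorphisms. Each preserves $u$, so it is determined by the image of $x$, which lies in a finite class.

By Baire's theorem, one $\Phi$ satisfies $d(p,z)=d(\Phi^{-1}p',z)$ on an open set. Bisectors are nowhere dense, so $\Phi p=p'$. ∎

*Proof of Theorem 3.4.* The $v_j$ lie in $S_1$, so both assertions follow from Proposition A.3 with $k=1$. The condition is open because each $v_j$ depends smoothly on a finite jet of the metric.

For density, take normal coordinates $y$ at a point $x$. Replace the metric $g$ by $e^{2h}g$, where $h=|y|^{2j}\langle a,y\rangle$ times a fixed cutoff. After magnification by $1/\lambda$, the metric $g$ converges smoothly to the Euclidean metric as $\lambda\to0$, and $h$ becomes $\lambda^{2j+1}h$.

It follows that the change in $r^{-n}\operatorname{vol}B_r(z)$ has no Taylor terms of total degree below $2j+1$ in $(z,r)$. Its part of degree $2j+1$ is the Euclidean first variation

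$$\frac n{r^n}\int_{B_r(z)}h-\frac1r\int_0^r\!\!\int_{S^{n-1}}h(z+s\omega)\,d\omega\,ds=\sum_i\kappa_i\Big(\frac n{n+2i}-\frac1{2i+1}\Big)r^{2i}\Delta^ih(z).$$

Here the $\kappa_i>0$ are the coefficients in Pizzetti's formula $\int_{S^{n-1}}h(z+s\omega)\,d\omega=\sum_i\kappa_is^{2i}\Delta^ih(z)$.

The bracket is nonzero for $i\ge1$ and $n\ge2$, and $\Delta^jh$ is a positive multiple of $\langle a,z\rangle$. So the perturbation fixes $dv_i(x)$ for $i<j$ and adds a nonzero multiple of $a$ to $dv_j(x)$. Arbitrarily small successive choices for $j=1,\dots,n$ make these covectors independent. ∎

### A.4 CKGCN Is Complete on Surfaces

For a smooth positive periodic function $w$, let $N_w$ be the plane with metric $dt^2+w(t)^2d\theta^2$. We call $t$ the *height*, and the curves of constant height *parallels*.

**Lemma A.4.** *In $N_w$, the distance $D(\theta)$ from $(t,0)$ to $(\tau,\theta)$ is even and strictly increasing in $|\theta|$. For $\ell\ge|t-\tau|$, define $b(t,\tau,\ell)\ge0$ by $D(b)=\ell$. Then $b$ is continuous, vanishes at $\ell=|t-\tau|$, is locally Lipschitz in $\ell>|t-\tau|$, and satisfies*

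$$b\ge\sqrt{\ell^2-(t-\tau)^2}\,/\max w .$$

*Proof.* Take a unit-speed minimizing geodesic and multiply its $\theta$-coordinate by $\lambda\in[0,1]$. The new speed is at most $1-\frac12(1-\lambda^2)w^2\dot\theta^2$. Cauchy–Schwarz gives

$$D(\theta)-D(\lambda\theta)\ge\frac{(\min w)^2(1-\lambda^2)\theta^2}{2D(\theta)} .$$

This proves monotonicity and shows that $b^2$ is locally Lipschitz in $\ell$. The straight segment gives $D(\theta)^2\le(t-\tau)^2+(\max w)^2\theta^2$, which is the lower bound. ∎

**Lemma A.5.** *Let $w$ have period $L$. In the Klein bottle obtained from $N_w$ by the maps $(t,\theta+a)$ and $(t+L,-\theta)$, the points $(t,0)$ and $(t,a/4)$ have different colors $c_1$.*

*Proof.* Balls of equal radius about these points meet each parallel in unions of arcs with the same half-widths. For the first point the arcs are concentric. For the second their centers alternate between $\pm a/4$, so their union is at least as large. For a radius slightly above $L/2$ and heights near $t+L/2$, there are two short arcs and the inequality is strict. The two balls therefore have different areas. ∎

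*Proof of Theorem 3.1.* By Lemma A.2, $M'$ is a surface with the same area as $M$. Every point of either surface has a partner in the other with the same $c_8$.

If two functions in $S_5$ have independent differentials somewhere on $Z$, Proposition A.3(2) finishes the proof. So assume

$$du\wedge dv=0\quad\text{for all }u,v\in S_5.\tag{4}$$

Write $K$ for the Gaussian curvature.

**Step 1: Constant colors.** Suppose that $c_1$ is constant on $M$, and hence on $Z$. Then $f$ and $K$ are constant. If $K>0$, the area distinguishes the round sphere from the projective plane.

If $K\le0$, the injectivity radius at a point is the largest radius at which its ball has the area of the simply connected model. So it has a constant value $\iota$, and every point lies on a closed geodesic of length $2\iota$. This excludes $K<0$, where there are only finitely many such geodesics. Lemma A.5 excludes flat Klein bottles.

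For a flat torus, choose a reduced basis $(\lambda,0),(s,h)$, with $0\le s\le\lambda/2$ and $h\ge\sqrt3\lambda/2$. The color $c_1$ gives $\lambda=2\iota$, the area $\lambda h$, and the covering radius $R$. The latter is the circumradius of the triangle spanned by the basis. With $z=(\lambda/2-s)^2$,

$$4h^2R^2=(z+\lambda^2/4+h^2)^2-\lambda^2z .$$

The right side increases strictly with $z$, so $s$ is determined.

Thus $M$ and $M'$ are isomorphic and homogeneous, which proves the theorem in this case.

**Step 2: Rotational structure.** Otherwise, some $u\in S_2$ is nonconstant on $M$. Let $F\subset Z$ be a regular level set of $u$ that meets $M$, and hence $M'$. The distance $\rho$ to $F$ lies in $A_3$.

By Eq. (4) and Lemma A.2(4), every $v\in S_5$ satisfies $dv\wedge d\rho=0$ where $\rho$ is smooth. Since $S_5$ approximates $A_4$, the color $c_4$ is constant along level curves of $\rho$ in that region.

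Take a component $\gamma$ of $F$, with arclength parameter $\theta\in\mathbb R$, and one of its two unit normal fields $\nu$. Put $\Psi(t,\theta)=\exp_{\gamma(\theta)}(t\nu(\theta))$. Let $T>0$ be the least time at which one of these geodesics stops minimizing the distance to $F$. For each $t\in[0,T]$, the color $c_4(\Psi(t,\theta))$ is independent of $\theta$.

A minimizing geodesic from $F$ stays minimizing beyond $y\notin F$ exactly when $\rho(y_1)=\rho(y)+d(y,y_1)$ for some $y_1\ne y$. This property depends only on $c_4(y)$. So all these geodesics stop minimizing at time $T$. We call $\Psi|_{[0,T]\times\mathbb R}$ a *collar*. Finitely many collars cover $Z$.

The geodesic curvature of $\gamma$ is a function of $|\nabla u|^2$, $\Delta u$ and $\langle\nabla u,\nabla|\nabla u|^2\rangle$. These lie in $S_4$, so it is constant. As $K$ depends only on $t$, the Jacobi equation gives the metric on the collar as

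$$dt^2+w(t)^2d\theta^2,\qquad w''+Kw=0.\tag{5}$$

We claim that after time $T$ the geodesics run backward through a single collar.

- If $w(T)=0$, they meet at one point, and their directions rotate with $\theta$ at a constant nonzero rate. They then retrace the same collar.
- If $w(T)\ne0$, the end curve $\Psi(T,\cdot)$ is immersed, with constant speed and geodesic curvature. Its points are non-focal cut points, so each is reached by a second minimizing geodesic from $F$. Uncountably many of these belong to one collar with an immersed end curve. At a non-isolated such intersection, the two end curves have the same tangent line and curvature, so they coincide. The arrival directions are distinct normals, and hence are opposite.

On reaching $F$, the geodesics enter the collar on its other side. By induction, $c_4(\Psi(t,\theta))$ is independent of $\theta$ and Eq. (5) holds for all $t\in\mathbb R$. Moreover, $\rho$ is a piecewise linear function of $t$ with slopes $\pm1$.

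Fix one such map $\Psi$ for $M$ and one map $\Psi'$ for $M'$.

**Step 3: Spheres and projective planes.** Suppose that $w$ vanishes for one of the surfaces, say $M$. After shifting $t$ and rescaling $\theta$, the map $\Psi$ gives polar coordinates at a point $q$.

If $w$ had no positive zero, $\exp_q$ would be a Riemannian covering. Its deck transformations would fix the origin, which is the only point isolated in its level set of $\rho$. The covering would then be trivial, contradicting compactness.

So $w$ has a first positive zero $T_1$. The map from initial directions to directions at time $T_1$ is an injective map of unit circles with constant speed, and so $|w'(T_1)|=1$. Thus a sphere of revolution covers $M$. The deck group acts freely on its two poles. Hence $M$ is this sphere, or its quotient by $(t,\theta)\mapsto(T_1-t,\theta+\pi)$. In both cases $q$ has a constant cut time $T_0$, and $c_1$ is a function of the distance from $q$.

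Let $q'$ be a partner of $q$ relative to $p,p'$. Since $q\sim_2q'$, the curvature and the signal are the same radial functions about $q'$, and no point is farther than $T_0$ from $q'$. The polar metric at $q'$ is therefore Eq. (5) up to the cut locus. Equality of areas forces every cut time to be $T_0$.

If $w(T_0)=0$, the boundary of this disk collapses to a point. Otherwise, each boundary point of the disk contributes a half-neighborhood to its image, so exactly two are glued together. The gluing is then a free isometric involution of the circle, namely $\theta\mapsto\theta+\pi$.

We obtain an isomorphism taking $q$ to $q'$. Since $d(p,q)=d(p',q')$, composing with a rotation takes $p$ to $p'$.

**Step 4: The remaining surfaces.** Now $w>0$ for both surfaces, and $\Psi$ is a Riemannian covering. Let $H$ be its deck group.

Elements of $H$ preserve $\rho$, so they have the form $(t,\theta)\mapsto(\pm t+t_0,\beta\theta+\theta_0)$. As $\gamma$ is closed, the pure $\theta$-translations in $H$ form a nontrivial discrete normal subgroup $a\mathbb Z$. This forces $|\beta|=1$.

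So $H$ is a discrete cocompact group of Euclidean motions that acts freely and has diagonal linear parts, and $w$ is periodic. Lemma A.5 excludes Klein bottle groups that reverse $\theta$. Two types remain.

- *Torus.* $H$ is a lattice whose projection to the $t$-axis is $L\mathbb Z$. Put $J(t)=[t-L/2,t+L/2]$.
- *Klein bottle.* After a shift of $t$, the group $H$ is generated by $(t+L,\theta)$ and $(-t,\theta+a/2)$. The parallels at heights in $\frac L2\mathbb Z$ are the *cores*. Let $J(t)$ be an interval between consecutive core heights that contains $t$.

In both types, $J(t)$ represents almost every parallel exactly once. A point at height $t$ is at distance $|\tau-t|$ from the parallel at height $\tau\in J(t)$.

Translations in $\theta$ are automorphisms, so every $c_j$ is a function $P_j(t)$ of the height, which we call the *profile*. Below, primes mark the corresponding objects on $M'$.

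**Step 5: Recovering the profile.** We prove that

$$P_7(t)=P_7'(t')\ \Longrightarrow\ P_3(t+s)=P_3'(t'+\varsigma s)\ \text{ for all }s\in\mathbb R\text{ and one sign }\varsigma.\tag{6}$$

*First arrivals.* Let $j\ge3$, and let $x\sim_{j+1}x'$ have heights $t,t'$. Let $m(\tau,\ell)$ be the $\theta$-measure of the part of the parallel at height $\tau$ that lies within distance $\ell$ of $x$.

Disintegrate the law of $(d(x,y),c_j(y))$ over $\rho(y)$, recalling that $\rho$ has slopes $\pm1$. For almost every $r$, and all colors $\xi$ and radii $\ell$, the finite sum

$$\sum_{\tau\in J(t):\ \rho(\tau)=r,\ P_j(\tau)=\xi}w(\tau)\,m(\tau,\ell)$$

equals its counterpart for $x'$.

Each term is nondecreasing in $\ell$. By Lemma A.4, a term with $\tau\ne t$ fails to be Lipschitz near $\ell=|\tau-t|$, and so the sum fails too. Each term on $M'$ measures a finite union of arcs with fixed centers. By the same lemma, the sum on $M'$ is locally Lipschitz away from the values $|\tau'-t'|$ with $\tau'\in\mathbb R$ and $P_j'(\tau')=\xi$. Therefore

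$$P_j(t+s)\in\{P_j'(t'+s),\,P_j'(t'-s)\}\quad\text{for }t+s\in J(t).\tag{7}$$

This holds first for almost every $s$, and then for all $s$ by continuity.

*Fixing the sign.* Suppose that $P_{j+2}(t)=P_{j+2}'(t')$. Take small $\epsilon\neq0$ with $t+\epsilon\in J(t)$. The point at height $t+\epsilon$ nearest to $x$ has a partner at distance $|\epsilon|$ from $x'$. Since $\rho$ changes by exactly $|\epsilon|$, this partner has height $t'\pm\epsilon$.

Pass to a sequence $\epsilon\to0$ with a fixed sign $\varsigma$, and apply Eq. (7) to these pairs. For $t+s$ interior to $J(t)$,

$$P_j(t+s)\in\{P_j'(t'+\varsigma s),\ P_j'(t'-\varsigma s+2\varsigma\epsilon)\}.$$

The second alternative cannot hold along a whole tail of the sequence, because $\rho$ has discrete level sets in $\mathbb R$. Hence

$$P_j(t+s)=P'_j(t'+\varsigma s)\quad\text{for }t+s\in J(t).\tag{8}$$

If $t$ is a core height, then $t\pm\epsilon$ represent one parallel. Taking partners from $M'$ shows that both signs can then be used. So at a core, Eq. (8) holds for both signs and all $|s|\le L/2$.

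*Extension.* Let $P_7(t)=P_7'(t')$. For a torus, Eq. (8) gives Eq. (6) on $|s|\le L/2$. For a Klein bottle, apply Eq. (8) with $j=5$, and then with $j=3$ at both ends of $J(t)$. This covers the same range.

Every height $t'$ has a matching height $t$. Consequently $P_3'(t'-L/2)=P_3'(t'+L/2)$ for all $t'$. Both profiles are thus $L$-periodic, and Eq. (6) follows. The same proof applies when both heights belong to one surface.

*A common cover.* Align the heights so that $P_3=P_3'$. The signals and curvatures then agree. The two warping functions are positive periodic solutions of the same Jacobi equation. Their ratio is bounded and has derivative $C/w^2$, so it is constant. After rescaling $\theta$ on $M'$,

$$M=N_w/H,\qquad M'=N_w/H',$$

with the same signal $f(t)$.

Let $E$ be the discrete group of isometries of $\mathbb R$ that preserve $P_3$. By the same argument, $E$ preserves $w$. By Eq. (6), the color $c_7$ determines the $E$-orbit of the height, on both surfaces at once.

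**Step 6: Recovering the Dirichlet domain.** Shift the heights so that $w$ is minimal at $0$, and put $o=(0,0)$. Its image in $M$ has a partner in $M'$ with the same $c_8$. After composing $\Psi'$ with an element of $E$ and a $\theta$-translation, this partner is also the image of $o$.

A geodesic from $o$ has Clairaut constant $q=w^2\dot\theta$ with $|q|\le w(0)$. If $|q|<w(0)$, it is a gradient line of

$$q\theta\pm\int_0^t\sqrt{1-q^2/w^2}.$$

This function has unit gradient, so the geodesic minimizes forever. The two remaining geodesics are limits of these and stay at height $0$. Hence $o$ has no cut points. The same holds for every point where $w$ is minimal.

For $\tau\ne0$, the function $b_\tau(\ell)=b(0,\tau,\ell)$ has the parametrization

$$\ell=\Big|\int_0^\tau\frac{dt}{\sqrt{1-q^2/w^2}}\Big|,\qquad b_\tau=\Big|\int_0^\tau\frac{q\,dt}{w^2\sqrt{1-q^2/w^2}}\Big|,\qquad0<q<w(0).$$

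It is real analytic on $(|\tau|,\infty)$, and $\partial_\ell b_\tau=1/q\to\infty$ as $\ell\downarrow|\tau|$.

Consider a finite combination of the $\partial_\ell b_\tau$ with nonzero coefficients and distinct $|\tau|$. It is unbounded as $\ell$ decreases to the largest $|\tau|$. Being analytic and nonzero, it has only countably many zeros.

Let $\mathcal D$ be the open Dirichlet domain of $H$ at $o$: the points closer to $o$ than to any other point of $Ho$. Define $\mathcal D'$ likewise. The map $y\mapsto(d(o,y),\,E\cdot\text{height}(y))$ has the same law on both domains. Let $n(\tau,\ell)$ count the points $(\tau,\pm b_\tau(\ell))$ that lie in $\mathcal D$. Comparing densities gives, for almost every $(\tau_0,\ell)$,

$$\sum_{\tau\in E\tau_0,\ |\tau|<\ell}\big(n(\tau,\ell)-n'(\tau,\ell)\big)\,\partial_\ell b_\tau(\ell)=0 .$$

Let $Q$ be the group generated by $\sigma(t,\theta)=(t,-\theta)$ and, if $t\mapsto-t$ lies in $E$, by $(t,\theta)\mapsto(-t,\theta)$. Apart from countably many $\tau_0$, two terms have equal $|\tau|$ only if $t\mapsto-t$ lies in $E$. In that case $b_\tau=b_{-\tau}$, and we merge the two terms.

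There are only countably many patterns of integer coefficients. So the merged coefficients vanish almost everywhere, which means that

$$\sum_{k\in Q}\mathbf 1_{k\mathcal D}=\sum_{k\in Q}\mathbf 1_{k\mathcal D'}\quad\text{almost everywhere}.\tag{9}$$

Call $v\in Ho\setminus\{o\}$ a *face point* if some point $y$ has exactly $o$ and $v$ as its nearest orbit points. Let $V$ and $V'$ be the two sets of face points. Points equidistant from three orbit points are isolated, as in Proposition A.3. A generic path therefore crosses only faces, so the group elements corresponding to $V$ generate $H$.

Next, *an arc of the bisector of $o$ and $v$ determines $v$*. At a point of the arc, the unit gradients of $d(o,\cdot)$ and $d(v,\cdot)$ are distinct and have the same tangential component. The first determines the second, and non-branching determines $v$.

Each $v\in V$ contributes an arc to $\partial\mathcal D$, transverse to the rays from $o$. Every indicator in Eq. (9) is nonincreasing along these rays, so the jump across this arc cannot cancel. The arc thus lies in $\bigcup_kk\,\partial\mathcal D'$.

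By Baire's theorem, a subarc lies in a single $k\,\partial\mathcal D'$ and on the bisector of $o$ and $kv'$, for some $v'\in H'o$. Hence $v=kv'$. No other bisector shares an arc with this one, so $v'\in V'$. By symmetry,

$$QV=QV'.\tag{10}$$

**Step 7: Two tori.** Identify $H$ with $Ho$, so that $V=-V$. The lattices $H$ and $H'$ have equal Euclidean covolume, because the areas agree.

Any $v_1,v_2\in V$ with $v_1\ne\pm v_2$ form a basis of $H$. To see this, join $o$ to $v_i$ by two geodesic segments through an interior point of their common face. The projections are simple essential loops that meet only at the base point. Their classes are primitive and not parallel, so their intersection number is $\pm1$. The same holds for $V'$.

Suppose that $V$ contains $v_1,v_2$ with $v_2\notin\{\pm v_1,\pm\sigma v_1\}$. By Eq. (10), after replacing $H'$ by $\sigma H'$ if necessary, $H'$ has the basis $v_1,v_2$ or the basis $v_1,\sigma v_2$. In the second case, write $v_i=(t_i,\theta_i)$. Then

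$$|t_1\theta_2-t_2\theta_1|=|t_1\theta_2+t_2\theta_1|,$$

so one of the four coordinates vanishes, and $\sigma v_i=\pm v_i$ for some $i$. In both cases $H'\in\{H,\sigma H\}$.

If there is no such pair, then $V$ and $V'$ lie in one set $\{\pm v,\pm\sigma v\}$. Both generate lattices of rank two, so $H=H'$.

We may therefore identify $M'$ with $M$. The heights of $p$ and $p'$ are related by some $e(t)=\varsigma t+t_0$ in $E$. For a suitable $\theta_0$, the map $(t,\theta)\mapsto(e(t),\varsigma\theta+\theta_0)$ descends to an automorphism taking $p$ to $p'$.

**Step 8: Klein bottles.** Suppose that one surface, say $M$, is a Klein bottle. The $\theta$-shifts of the elements of $H$ form the group $\alpha\mathbb Z$, where $\alpha=a/2$. By Eq. (10), so do those of $H'$. Elements with zero shift are $t$-translations, since the actions are free.

Thus $M$ and $M'$ are quotients of a cylinder $C=(\mathbb R/L\mathbb Z)\times\mathbb R$, by $(t,\theta)\mapsto(gt,\theta+\alpha)$ and $(t,\theta)\mapsto(g't,\theta+\alpha)$ respectively. The value of $L$ is the same because the areas agree. The map $g$ is a reflection.

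The strip $|\theta|\le\alpha/2$ is a fundamental domain, so

$$\int_Md\big((t,0),y\big)\,dy\ \le\ I(t):=\int_{|\theta|\le\alpha/2}d_C\big((t,0),y\big)\,dy .$$

We claim that equality holds exactly when $gt=t$. If $gt=t$, it follows from the monotonicity in Lemma A.4.

Conversely, equality makes $(t,0)$ a nearest orbit point throughout the strip. Then $(t,0)$ and $(gt,\alpha)$ are equidistant from every point of the circle $\theta=\alpha/2$. By reflection in that circle, so are $(t,0)$ and $(gt,0)$. At a point of the circle that minimizes this distance, both geodesics arrive orthogonally from the same side. Non-branching gives $gt=t$.

The same criterion holds on $M'$. The left side depends only on $c_1$, and $I$ is $E$-invariant. So $c_7$ determines whether a height is fixed, on both surfaces at once. It follows that $g'$ fixes some heights but not all, and so is a reflection. It also follows that the cores in $Z$ form a union of $c_7$-classes.

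Let $y$ be a core point nearest to $p$. Its partner $y'$ is a core point nearest to $p'$, at the same distance. Align their heights by an element of $E$. Then $g=g'$, and the two attributed surfaces coincide. The points $p$ and $p'$ are equally far from the same core, so they lie on one parallel. A $\theta$-translation takes $p$ to $p'$. ∎

### A.5 Indistinguishable Manifolds in Dimensions Four and Higher

The construction places a parity gadget, in the spirit of Cai et al. (1992), in the holonomy of three handles. A minimizing geodesic visits at most two of them.

*Proof of Theorem 3.5.* **The fiber.** Let $\Lambda_0\subset\mathbb R^2$ be generated by $(2,1)$ and $(2,-1)$. Its shortest vectors are $\pm(0,2)$. Its orthogonal symmetries are therefore $\pm1$ and $\pm\sigma$, where $\sigma(x,y)=(x,-y)$.

Put $\Lambda=\Lambda_0\oplus3\mathbb Z^{n-4}$ and $\mathbb T=\mathbb R^{n-2}/\Lambda$. Every orthogonal symmetry of $\Lambda$ preserves $\Lambda_0$, which is generated by the vectors of length at most $\sqrt5$. Extend $\pm\sigma$ by the identity on the other coordinates. In the first two coordinates, set

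$$s_1=(1,0),\quad s_2=(0,\tfrac12),\quad s_3=(1,\tfrac12),\qquad(s_1',s_2',s_3')=(s_1,s_2,\sigma s_3).$$

Modulo $\Lambda$, any two entries of the first triple are mapped to the corresponding entries of the second by a symmetry. The identity serves for $\{1,2\}$, the map $\sigma$ for $\{1,3\}$, and $-\sigma$ for $\{2,3\}$.

No symmetry maps all three. One that fixes $s_1$ and $s_2$ modulo $\Lambda$ is the identity on $\mathbb R^2$, whereas $s_3-\sigma s_3=(0,1)\notin\Lambda_0$.

**The base.** Build a closed surface $B$ from a pair of pants and three one-holed tori $U_1,U_2,U_3$. Attach each $U_i$ through a flat tube of length $2$ and circumference $1$, and let $U_i^+$ be $U_i$ together with its tube. A sharp asymmetric bump on the pair of pants ensures that $B$ has no nontrivial isometry.

If $b,b'\notin U_i^+$, then every curve between them of length at most $d_B(b,b')+1$ avoids $U_i$. Otherwise an excursion of length at least $4$ could be replaced by an arc of length at most $1/2$.

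Choose a closed 1-form $\omega_i$, supported inside $U_i$, whose group of periods is $\mathbb Z$. Let $M$ and $M'$ be $B\times\mathbb T$ with the metrics

$$g_B+\eta^2\Big|d\theta+\sum_is_i\omega_i\Big|^2\qquad\text{and}\qquad g_B+\eta^2\Big|d\theta+\sum_is_i'\omega_i\Big|^2 .$$

Take $\eta$ so small that the fibers have diameter at most $1$. Both metrics have the same product volume, and $\mathbb T$ acts isometrically on both.

**Equal colors.** For each $i$, choose a symmetry $A$ with $\lambda_j:=As_j-s_j'\in\Lambda$ for both $j\ne i$. The map

$$\Xi_i(b,\theta)=\Big(b,\ A\theta+\sum_{j\ne i}\lambda_j\int_{b_0}^b\omega_j\Big),$$

with a fixed $b_0\in B$, is well defined modulo $\Lambda$. It is an isometry between the parts of $M$ and $M'$ over $B\setminus U_i$.

Given $b,b'\in B$, choose $i$ with $b,b'\notin U_i^+$. In either manifold, a minimizing geodesic between points of these two fibers has length at most $d_B(b,b')+1$. Its projection therefore avoids $U_i$. So $\Xi_i$ preserves all distances between the two fibers, and it preserves their uniform measures.

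Hence, for $x$ over $b$ and $y$ uniform over $b'$, the law of $d(x,y)$ depends only on $(b,b')$ and is the same in both manifolds. By induction, $c_k(b,\theta)$ is one and the same function of $b$ on $M$ and $M'$. The identity of $B\times\mathbb T$ is the required diffeomorphism.

**No isometry.** The forms $\omega_i$ are closed, so both metrics are locally products of $B$ with a flat space. The vertical distribution is parallel. It equals the kernel of the curvature tensor wherever $B$ has nonzero curvature.

An isometry $M\to M'$ would therefore preserve the vertical and horizontal distributions. It would cover an isometry of $B$, which must be the identity. On the fibers it would be affine, with a constant linear part $A$ that is an orthogonal symmetry of $\Lambda$.

Horizontal transport around a loop in $U_i$ on which $\omega_i$ has period $1$ is translation by $-s_i$ in $M$ and by $-s_i'$ in $M'$. Thus $As_i\equiv s_i'\pmod\Lambda$ for all three $i$, which is impossible. ∎
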